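# When can adversarial training beat its pilot? An effective sample size and a critical radius for structured networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Shi (2024) estimate a heterogeneous coefficient $\theta(x)$ and a control function $m(v)$ by adversarially training a two-module network against a nearest neighbor pilot. We determine when the network's structure can improve on the pilot. We assume Gaussian errors, a scalar continuous treatment, an observed control variable, and a design density bounded above and below on a cube. Tuning is non-random, and minimization is exact with a fixed rule for ties.

An attack of radius $h$ against a pilot of bandwidth $b$ reduces the sample size to $n\min(1,b/h)^{d_x+d_v}$. Up to logarithms, no function class has worst-case sup-norm error below both the pilot's noise level and the structured rate at this reduced sample size. For Hölder smoothness $\beta\le1$, a class of ReLU networks attains the bound, up to a factor $n^{o(1)}$, in an explicit range of tunings. For $\beta\le1$ and $h=n^{-\alpha}$, the pilot's rate can be improved by a power of $n$ if and only if
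$$\alpha>\frac{\max(d_x,d_v)-1}{(d_x+d_v)(2\beta+d_x+d_v+1)}.$$
With a fixed radius, a uniform design and $d_x+d_v\ge3$, no architecture has worst-case error $o(n^{-1/4})$, at any smoothness. This is the accuracy that Ding and Shi require for inference.

## 1 Introduction

Empirical studies often ask how the effect of a treatment varies across individuals when the treatment is endogenous or the sample is selected. A control function reduces this question to the regression $\mathbb E[Y\mid X,V,T]=\theta(X)T+m(V)$. Each unknown function has fewer arguments than the regression itself. By analogy with additive models (Stone, 1985), one expects the rate to be governed by $d_*=\max(d_x,d_v)$ rather than by the full dimension $d=d_x+d_v+1$.

Ding and Shi (2024) build this structure into a network with one module for $\theta$ and one for $m$. To control the sup-norm error, they use the preprocessed adversarial training of Imaizumi (2023). Outcomes are replaced by a pilot fit, which in their implementation is a nearest neighbor average. The loss at each observation is then maximized over a neighborhood of radius $h$.

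The bounds in both papers contain the pilot's error as an additive term, so they cannot show any gain over the pilot. Ding and Shi describe the resulting dependence on $d$ as a cost of their method. It is not clear whether that cost comes from the estimator or from the proof, since a structured network might average away much of the pilot's noise.

Our first contribution is a lower bound that holds for every function class. The adversarial loss depends on the pilot only near its most extreme errors, so it uses only a fraction of the data. At a fixed radius, and for $\beta\le1<d_*$, the best rate over all architectures is exactly that of the pilot, including the logarithm. Under a uniform design the same holds for $1<\beta<d_*$.

Our second contribution is a converse for $\beta\le1$. We prove a sup-norm upper bound that lies below the pilot's noise level. It matches the lower bound in exponent over a range of tunings, and it identifies the radius at which structure starts to help.

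To our knowledge, earlier results give neither bound. Imaizumi (2023) shows that adversarial training without preprocessing can be inconsistent. The preprint arXiv:2612.32116 gives lower bounds for shallow networks trained without preprocessing, and an optimal sup-norm rate in one dimension. Peng and Yang (2026) bound the adversarial risk of interpolating estimators from below.

The basic intuition is the classical inefficiency of the midrange for Gaussian data, and several tools are also borrowed. The lower bound uses the change of variables for nonlinear Gaussian shifts (Ramer, 1974). The upper bound uses a conditioning argument for Gaussian maxima of the kind found in Chernozhukov et al. (2015) and Block et al. (2022). It also uses a level-set iteration in the style of De Giorgi (1957). Its truncation step is related to the submodularity of adversarial risk in Bungert et al. (2023).

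Section 2 defines the estimator and the criterion, and Section 3 gives the assumptions. Section 4 states the rates, Section 5 draws the consequence for inference, and Section 6 concludes. All proofs are in the Appendix.

## 2 A Framework for Comparing Architectures

We observe $n$ independent copies of $(Y,W)$, where $W=(X,V,T)\in[0,1]^d$ and
$$Y=f^*(W)+\varepsilon,\qquad f^*(x,v,t)=\theta^*(x)\,t+m^*(v).\tag{1}$$
Here $d_x,d_v\ge1$, and we write
$$D=d_x+d_v,\qquad d=D+1,\qquad d_*=\max(d_x,d_v).$$
For functions of the form (1), $\|f\|_\infty\le\|\theta\|_\infty+\|m\|_\infty\le3\|f\|_\infty$. We therefore state all results for $f$.

Let $N(w)$ index the $k$ sample points nearest to $w$ in Euclidean distance, with ties broken by index. Fix $p\in[1,\infty]$. For $h\in[0,1]$, the pilot and the attack sets are
$$\widehat Y(w)=\frac1k\sum_{j\in N(w)}Y_j,\qquad A_i=\big\{(x,v,T_i)\in[0,1]^d:\|(x,v)-(X_i,V_i)\|_p\le h\big\}.$$
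The estimator in equation (11) of Ding and Shi is
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}R_n(f),\qquad R_n(f)=\frac1n\sum_{i=1}^n\sup_{w\in A_i}\big(\widehat Y(w)-f(w)\big)^2.\tag{2}$$
As in their Theorem 2, it is given the true control variable $V$.

An *architecture* is any set $\mathcal F$ of bounded functions on $[0,1]^d$, together with an ordering that breaks ties in (2), for which $\hat f$ exists and is measurable. It may depend on $n$, $k$, $h$, the smoothness and the design law, but not on the data. There is no restriction on depth, width, activation or weights.

For the class $\mathcal H^\beta$ defined below, let $\mathcal R_n(k,h)$ be the infimum of those $r>0$ for which some architecture satisfies
$$\sup_{f^*\in\mathcal H^\beta}\mathbb P\big(\|\hat f-f^*\|_\infty>r\big)\le\tfrac14 .$$
Put $\mathcal R_n(h)=\min_{1\le k\le n}\mathcal R_n(k,h)$. Lower bounds on these quantities also bound the root mean squared sup-norm error, up to a factor of two.

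Three quantities govern the results:
$$b=\Big(\frac{k+\log n}{n}\Big)^{1/d},\qquad Q=\max(1,h/b)^D,\qquad n_{\rm e}=\frac nQ.\tag{3}$$
The first is the bandwidth of the pilot. An attack set contains about $Q$ independent pilot values, and the supremum keeps one of them. This suggests $n_{\rm e}$ as the effective sample size.

## 3 Model Setting and Examples

**Assumption 1.** *The density of $W$ on $[0,1]^d$ is bounded above and bounded away from zero. The error $\varepsilon$ is $\mathcal N(0,1)$ and independent of $W$.*

**Assumption 2.** *The function $f^*$ belongs to $\mathcal H^\beta$, the set of functions (1) with $\theta^*$ and $m^*$ in the unit Hölder balls of order $\beta>0$.*

Both assumptions hold throughout. Put $\bar\beta=\min(\beta,1)$ and
$$b_n=\Big(\frac{\log n}{n}\Big)^{1/(2\bar\beta+d)},\qquad \zeta_n=b_n^{\bar\beta}.$$
With $b\asymp b_n$, the pilot has sup-norm error $O_P(\zeta_n)$; see Jiang (2019). We call $\zeta_n$ the pilot's rate.

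EXAMPLE 1 (*Control variables*). Assumption 1 can hold when $V$ is a selection probability. It requires a rectangular support, which typically fails when $V$ is an additive first-stage residual.

EXAMPLE 2 (*Many characteristics*). Take $d_x=20$ and $d_v=1$, the dimensions in Ding and Shi's simulations, with $\beta=11$ and a uniform design. Their Corollary 2 has the exponent $\beta/(2\beta+D)=11/43$, which exceeds $1/4$. Theorem 2 below shows that, at a fixed radius, the best exponent of (2) is $1/24$. The two statements are consistent, because their corollary assumes a pilot that already has the faster rate.

## 4 Sup-norm Rates of Structured Adversarial Training

### 4.1 Lower bounds for every architecture

**Theorem 1** (Effective sample size). *Let $\beta>0$. There is a constant $C$ such that, for all large $n$, all $1\le k\le n$ and all $h\in[0,1]$,*
$$\mathcal R_n(k,h)\ge(\log n)^{-C}\min\Big\{k^{-1/2},\ n_{\rm e}^{-\beta/(2\beta+d_*)}\Big\}.$$

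The first term is the pilot's noise level. The second is the structured rate with $n$ replaced by $n_{\rm e}$.

The two hypotheses in the proof may be easy to distinguish from the data. We couple them so that all $n$ suprema in (2) agree for every $f$ near the truth. For this reason Theorem 1 also holds for any loss that increases with the absolute residual, and with any non-random penalty added.

A larger $k$ raises $n_{\rm e}$, but it also raises the bias. At a fixed radius, the conflict removes any gain from structure.

**Theorem 2** (Fixed radius). *Fix $h\in(0,1]$ and suppose that $d_*>\max(\beta,1)$. If $\beta>1$, suppose also that $W$ is uniform. Then*
$$\mathcal R_n(h)\asymp\zeta_n=\Big(\frac{\log n}{n}\Big)^{\bar\beta/(2\bar\beta+d_x+d_v+1)}.$$

The upper half is the argument of Imaizumi and of Ding and Shi. The lower half shows that the pilot term in their bounds cannot be removed.

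### 4.2 Attainment and the critical radius

Let $\beta\le1$ and let $1/\ell$ be an integer. Let $\mathcal F_\ell$ consist of the functions $\theta(x)t+m(v)$ with the following properties. Both $\theta$ and $m$ are continuous and piecewise linear on the standard triangulation of the grid of mesh $\ell$. Their nodal values lie in $[-1,1]$ and differ by at most $\ell^\beta$ along each axis-parallel edge.

Continuous piecewise linear functions are ReLU networks (Arora et al., 2018). Hence $\mathcal F_\ell$ is a compact convex class of two-module networks.

**Theorem 3** (Below the pilot's noise level). *Let $\beta\le1$ and $\tau>0$. Suppose that*
$$\ell\ge b\log n,\qquad n_{\rm e}\,\ell^{2\beta+d_*}\ge1,\qquad k^{-3/2}\le\ell^\beta\le n^{-2\tau}k^{-1/2}.\tag{4}$$
*Then, with probability tending to one uniformly over $f^*\in\mathcal H^\beta$ and over such $(k,h,\ell)$, every minimizer of $R_n$ over $\mathcal F_\ell$ satisfies*
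$$\|\hat f-f^*\|_\infty\le3n^\tau\ell^\beta .$$

**Corollary 1.** *Let $\beta\le1$ and $r=n_{\rm e}^{-\beta/(2\beta+d_*)}$. If $\max(b^\beta,k^{-3/2})\le r\le n^{-c}k^{-1/2}$ for some fixed $c>0$, then $\mathcal R_n(k,h)=r\,n^{o(1)}$.*

In this range, $n_{\rm e}$ is therefore the correct effective sample size. Optimizing over $k$ gives a phase transition at
$$\alpha_*=\frac{d_*-1}{D(2\beta+d)}.$$

**Theorem 4** (Critical radius). *Let $\beta\le1$ and $h=n^{-\alpha}$ with $\alpha\ge0$.*

*(i) If $\alpha<\alpha_*$, then $\mathcal R_n(h)\ge c\,\zeta_n$ for all large $n$. If $\alpha=\alpha_*$, then $\mathcal R_n(h)\ge(\log n)^{-C}\zeta_n$ for all large $n$.*

*(ii) If $\alpha>\alpha_*$, then $\mathcal R_n(h)\le n^{-\beta\gamma(\alpha)+o(1)}$, where*
$$\gamma(\alpha)=\min\Big\{\frac{1+D\alpha}{2\beta+d_*+D},\ \frac3{3d+2\beta}\Big\}>\frac1{2\beta+d}.$$

*Hence some architecture and some $k$ improve on the pilot's rate by a power of $n$ if and only if $\alpha>\alpha_*$.*

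The threshold can be read as a count. With $b\asymp b_n$, the loss sees about $h^{-D}b_n^{-1}$ independent extremes, because the treatment coordinate is not attacked. The larger module has about $b_n^{-d_*}$ parameters. The two numbers agree at the critical radius.

## 5 Consequence for Semiparametric Inference

Theorem 5 of Ding and Shi assumes that $\hat\theta$ and $\hat m$ have sup-norm error $o(n^{-1/4})$, and their rate theory keeps $h$ bounded away from zero. One might hope to meet the requirement by assuming enough smoothness.

**Corollary 2.** *Let $W$ be uniform and fix $h\in(0,1]$. For every $\beta>0$,*
$$n^{3/(2D+6)}\,\mathcal R_n(h)\to\infty .$$
*In particular, if $d_x+d_v\ge3$, no architecture and no choice of $k$ give error $O_P(n^{-1/4})$ uniformly over $\mathcal H^\beta$.*

To satisfy this hypothesis of the inference theorem uniformly, one must change the pilot or let the radius shrink.

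## 6 Conclusion

A structured network gains accuracy by averaging over the directions in which a module is constant. Within an attack set, adversarial training replaces this average by a maximum. With a nearest neighbor pilot and Gaussian errors, the cost is a factor $Q$ in sample size. For $\beta\le1$, the radius $n^{-\alpha_*}$ separates the cases in which structure yields a polynomial gain from those in which it does not.

We have not determined the exact exponent below the critical radius when $k$ is optimized, and Theorem 4(ii) gives only an upper bound there. Cross-validated $k$, non-Gaussian errors, vector treatments and the implicit regularization of gradient methods are also outside our results.

# APPENDIX: PROOFS OF RESULTS

Throughout, $n$ is large. Constants $c,C$ depend only on the dimensions, $\beta$, the density bounds, and on $h$, $\alpha$ or $\tau$ where these are fixed. The symbol $\Lambda$ denotes a factor $(\log n)^C$. All three may change from line to line.

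The standard normal density $\varphi$ and tail $\bar\Phi$ satisfy
$$\varphi(y)\le(1+y_+)\bar\Phi(y),\qquad\text{hence}\qquad\bar\Phi(y-z)\le e^{z(1+y_+)}\bar\Phi(y)\quad(z\ge0).\tag{5}$$

Let $\#S$ count the $W_i$ in $S$. For a class of sets of bounded VC dimension, the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) gives, with probability $1-o(1)$ and for all $S$ in the class,
$$|\#S-nP_W(S)|\le C\big(\sqrt{nP_W(S)\log n}+\log n\big).\tag{6}$$
We apply it to boxes, balls, symmetric differences of two balls, and intersections of a ball with a half-space or with one fixed set. We condition on a design that satisfies (6) and is in general position.

For such a design, $N(w)$ lies within distance $C_0b$ of $w$. If $k/\log n\to\infty$, its radius is at least $cb$. At most $d+1$ sample points lie on any sphere, and they are affinely independent. So each $N(w)$ is cut out by a ball, and these sets form a class of VC dimension at most $d+1$.

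Define
$$\xi(w)=k^{-1/2}\sum_{j\in N(w)}\varepsilon_j,\qquad M_i=\max_{A_i}|\xi|,\qquad\bar M=\sqrt{(2d+6)\log n},$$
and define $u\ge0$ by $\bar\Phi(u)=\min\{1/2,(\log n)^2/Q\}$. Since $Q\le n$, we have $u\le\sqrt{2\log n}$.

## Appendix A: Lower Bounds

The theorems follow from two propositions, one for variance and one for bias.

**Proposition 1.** *There is a constant $C$ such that $\mathcal R_n(k,h)\ge\delta/2$ whenever*
$$(\log n)^C\exp\big(C\delta\sqrt{nb^d\log n}\big)\;n_{\rm e}\,\delta^{2+d_*/\beta}\le1.\tag{7}$$

**Proposition 2.** *Suppose that $\beta\le1$, or that $W$ is uniform and $h>0$ is fixed. There is a constant $C_1$ such that $b\ge C_1b_n$ implies $\mathcal R_n(k,h)\ge c\,\zeta_n$.*

### A.1 Proofs of Theorems 1, 2 and 4(i), and of Corollary 2

*Theorem 1.* Take $\delta=(\log n)^{-C'}\min\{k^{-1/2},n_{\rm e}^{-\beta/(2\beta+d_*)}\}$. Since $nb^d\le2k\log n$, condition (7) holds when $C'$ is large. □

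In the remaining lower bounds, Proposition 2 lets us assume $b\le C_1b_n$. Since $nb_n^{2\bar\beta+d}=\log n$, we then have
$$k\le nb^d\le C\zeta_n^{-2}\log n,\qquad n_{\rm e}\le n(b/h)^D\le C\zeta_n^{-2}b_n^{-1}h^{-D}\log n.\tag{8}$$

*Lower bounds in Theorems 2 and 4(i).* Take $\delta=c'\zeta_n$ with $c'\le1$. By (8), the left side of (7) is at most
$$\Lambda\,n^{Cc'}\,b_n^{d_*\bar\beta/\beta-1}h^{-D}.$$
Under the conditions of Theorem 2, and also when $\beta\le1$ and $\alpha<\alpha_*$, the product of the last two factors is at most $n^{-c}$. So (7) holds when $c'$ is small.

If $\alpha=\alpha_*$, then (8) gives $n_{\rm e}\le\Lambda b_n^{-(2\beta+d_*)}$, and Theorem 1 gives the bound $\zeta_n/\Lambda$. □

*Upper bound in Theorem 2.* Take $b\asymp b_n$. Let $\mathcal F$ be a finite class of two-module networks that approximates $\mathcal H^\beta$ within $\zeta_n$. By Lemma 1 below, with probability $1-o(1)$,
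$$\|\widehat Y-f^*\|_\infty\le Cb^{\bar\beta}+\bar M/\sqrt k\le C\zeta_n.$$
Then $R_n(\hat f)\le C\zeta_n^2$, and hence $n^{-1}\sum_i\sup_{A_i}(\hat f-f^*)^2\le C\zeta_n^2$.

Fix $(x,v)$. By (6), at least $cn$ indices satisfy $(x,v,T_i)\in A_i$ and $T_i\le1/3$. The same holds with $T_i\ge2/3$. So $|\hat f-f^*|(x,v,t)\le C\zeta_n$ at some $t\le1/3$ and at some $t\ge2/3$. The difference is affine in $t$, which gives the bound for all $t$. □

*Corollary 2.* We have $\zeta_n\ge n^{-1/(d+2)}$. By (8), $k\le\Lambda n^{2/(d+2)}$ and $n_{\rm e}\le\Lambda n^{3/(d+2)}$. Now apply Theorem 1, using $\beta/(2\beta+d_*)<1/2$ and $d+2=D+3$. □

### A.2 Proof of Proposition 1

Condition (7) forces $\delta\to0$. Place a smooth bump of height $\delta$ and width $C\delta^{1/\beta}$ in a module of dimension $d_*$. This gives $\phi\in\mathcal H^\beta$ with
$$\|\phi\|_\infty=\delta,\qquad\mathbb E\phi(W)^2\le C\delta^{2+d_*/\beta}.$$
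We compare $f^*=\phi$ with $f^*=0$.

*Step 1: A coupling.* Put $\omega=C_2\delta\sqrt{nb^d}+(\log n)^{-1/2}$, with $C_2\ge6$ chosen below. Let $\chi$ equal $0$ on $(-\infty,u-2\omega]$ and $1$ on $[u-\omega,\infty)$, and be linear in between. Define
$$K_j(\varepsilon)=\max\{|\xi(w)|:j\in N(w)\},\qquad F_j(\varepsilon)=\phi(W_j)\,\chi(K_j(\varepsilon)).$$
Consider the outcome vectors $y_j=\varepsilon_j+\phi(W_j)$ and $y'_j=\varepsilon_j+F_j(\varepsilon)$. The first has exactly the law of the data under $\phi$.

*Step 2: The two risks agree near the truth.* Suppose that $\min_iM_i\ge u$, which has probability $1-o(1)$ by Lemma 1. Let $\|f\|_\infty\le2\delta$.

For either outcome vector, $|\widehat Y(w)-f(w)|$ is within $3\delta$ of $|\xi(w)|/\sqrt k$. Since $\omega\ge6\delta\sqrt k$, points with $|\xi(w)|<u-\omega$ do not affect any supremum in (2). At every other point, $y_j=y_j'$ for all $j\in N(w)$. Hence $R_n(f)$ is the same for $y$ and $y'$.

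The events $\|\hat f(y)-\phi\|_\infty<\delta/2$ and $\|\hat f(y')\|_\infty<\delta/2$ therefore cannot both occur. If they did, the two estimates would be distinct functions of norm at most $2\delta$. Each would then precede the other when ranked by risk and by the rule for ties.

*Step 3: The law of $y'$ is nearly the null law.* The function $K_j$ is 1-Lipschitz in the errors at design points within $2C_0b$ of $W_j$, and it depends on no others. Each error enters at most $Cnb^d$ of the $K_j$. So $F$ has Lipschitz constant at most $C\delta\sqrt{nb^d}/\omega$, which is at most $1/2$ when $C_2$ is large.

Thus $\varepsilon\mapsto y'$ is a bi-Lipschitz bijection. A change of variables gives
$$\mathrm{KL}\big(\mathrm{law}(y')\,\|\,\mathcal N(0,I)\big)=\mathbb E\big[\tfrac12|F|^2+\langle\varepsilon,F\rangle-\log\det(I+\nabla F)\big].$$
Gaussian integration by parts replaces $\langle\varepsilon,F\rangle$ by $\operatorname{tr}\nabla F$. For a matrix $H$ with $\|H\|\le1/2$, the logarithmic series gives $|\operatorname{tr}H-\log\det(I+H)|\le\|H\|_{\rm HS}^2$.

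Both $F_j$ and $\nabla F_j$ vanish when $K_j<u-2\omega$, and $|\nabla F_j|\le|\phi(W_j)|/\omega$. By Lemma 1(ii) and (5),
$$\mathrm{KL}\le(1+\omega^{-2})\sum_j\phi(W_j)^2\,\mathbb P(K_j\ge u-2\omega)\le\frac\Lambda Q\exp\big(C\delta\sqrt{nb^d\log n}\big)\sum_j\phi(W_j)^2 .$$
When the constant in (7) is large, the mean of this bound over the design is $o(1)$.

By Pinsker's inequality and Step 2, the probabilities of an error below $\delta/2$ under $\phi$ and under $0$ sum to at most $1+o(1)$. They cannot both reach $3/4$. □

### A.3 Proof of Proposition 2

Suppose that an architecture has error at most $r$ with probability at least $3/4$, throughout $\mathcal H^\beta$. Then it contains a function within $r$ of every $f'\in\mathcal H^\beta$.

To reach a contradiction, it suffices to find $f^*,f'\in\mathcal H^\beta$ with the following property. Under $f^*$, with probability $1-o(1)$, every function within $r$ of $f'$ has smaller $R_n$ than every function within $r$ of $f^*$.

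Since $b\ge C_1b_n$, we have $k\asymp nb^d\ge n^c$. The pilot's noise is then at most
$$\bar M/\sqrt k\le C\,C_1^{-\bar\beta-d/2}\,b^{\bar\beta}.\tag{9}$$

*Case 1: $\beta\le1$, or $b$ is bounded away from zero.* Fix a small $\kappa>0$. Let $g$ be smooth and 1-periodic with values in $[0,1]$. Within one period, let it equal $1$ on $[\kappa,2\kappa]$ and vanish outside $[0,3\kappa]$. Take
$$f^*=\delta g(v_1/b),\qquad\delta=c_\kappa b^\beta,\qquad f'=0,\qquad r=\kappa\delta.$$

The noise is at most $\kappa\delta$. For $\beta\le1$ this follows from (9) with $C_1$ large. For $b$ bounded away from zero it holds because the noise tends to zero.

By (6), at most a fraction $C\kappa$ of any neighbor set lies in the support of $f^*$. So $\|\widehat Y\|_\infty\le C\kappa\delta$, and functions within $r$ of $0$ have $R_n\le C\kappa^2\delta^2$.

On the other hand, $f^*(W_i)=\delta$ for at least $c\kappa n$ indices. So functions within $r$ of $f^*$ have $R_n\ge c\kappa(1-C\kappa)^2\delta^2$. Here $c$ and $C$ do not depend on $\kappa$, so the second bound is the larger one for small $\kappa$.

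*Case 2: $\beta>1$ and $C_0b\le1/4$.* Now $W$ is uniform and $h$ is fixed. For a small $\lambda>0$, take
$$4f^*=v_1,\qquad4f'=v_1+\lambda b(1-2v_1).$$
Let $B(w)$ be the smallest ball centered at $w$ that contains its neighbors. Integrating (6) over half-spaces shows that, uniformly in $w$,
$$\frac1k\sum_{j\in N(w)}(V_{j1}-v_1)=\bar\mu(w)+o(b),\qquad\bar\mu(w)=\frac nk\int_{B(w)\cap[0,1]^d}(v_1'-v_1)\,dw'.$$

We have $|\bar\mu|\le Cb$, and $\bar\mu\ge cb$ on the face $v_1=0$. By reflection, $\bar\mu$ vanishes for $v_1\in[1/4,3/4]$ and satisfies $(1-2v_1)\bar\mu\ge0$ everywhere. Hence
$$|\bar\mu-\lambda b(1-2v_1)|\le\max\{|\bar\mu|-\lambda b/2,\ \lambda b\}.$$

At least $hn/2$ attack sets meet the face $v_1=0$. Ignoring the noise and the $o(b)$ term, it follows that
$$16\,\big[R_n(f^*)-R_n(f')\big]\ge(ch\lambda-\lambda^2)b^2.$$
For a small fixed $\lambda$, the right side is at least $c'b^2$.

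A uniform perturbation of the residuals by $\iota\le b$ changes either risk by at most $Cb\iota$. The gap therefore survives when $r=c''b$ with $c''$ small, and $C_1$ in (9) is large. In both cases $r\ge c\zeta_n$. □

### Supportive result

**Lemma 1.** *(i) With probability $1-o(1)$, $\sup|\xi|\le\bar M$ and $\min_iM_i\ge u$.*

*(ii) If $P$ has diameter at most $Cb$ and $y\le\bar M$, then $\mathbb P(\sup_P|\xi|\ge y)\le\Lambda\bar\Phi(y)$.*

*Proof.* (i) There are at most $n^{d+1}+1$ neighbor sets, so a union bound gives the first claim. The second is trivial if $u=0$. Otherwise, $A_i$ contains $cQ$ points with disjoint neighbor sets. Hence $\mathbb P(M_i<u)\le(1-\bar\Phi(u))^{cQ}\le e^{-c(\log n)^2}$.

(ii) The neighbor sets of points in $P$ are drawn from at most $C(k+\log n)$ indices. Haussler (1995) shows that a class of VC dimension $q$ has a cover of size $C_q\iota^{-q}$, by its own members, at normalized Hamming distance $\iota$. So $\Lambda$ of these neighbor sets approximate all of them within Hamming distance $k/(\log n)^2$.

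The resulting differences of $\xi$ have standard deviation at most $1/\log n$. By a union bound, all are at most $C/\sqrt{\log n}$, except with probability at most $\bar\Phi(\bar M)$. A union bound over the cover, together with (5), completes the proof. □

## Appendix B: Upper Bounds

Assume (4), and put
$$\delta=\sqrt k\,\ell^\beta,\qquad\eta=n^\tau\delta,\qquad B=n_{\rm e}/k.$$
A *cell* $J$ is a closed cube of the grid in $x$ or in $v$. We identify it with its cylinder in $[0,1]^d$ and write $|J|$ for its volume. Condition (4) gives
$$k\ge n^{2\tau},\qquad b\le n^{-2\tau},\qquad1/k\le\delta\le\eta\le n^{-\tau},\qquad1/B\le\delta^2|J|.\tag{10}$$

**States.** Let $\mathcal S_i$ be the closure of $\{(w,N(w),\varsigma):w\in A_i,\ \varsigma=\pm1\}$. It is compact. A *state* $s=(w,N,\varsigma)$ has location $w$ and unit vector $a_s=\varsigma k^{-1/2}1_N$. Put $\xi(s)=\langle a_s,\varepsilon\rangle$, and extend any function $g$ on the cube by $g(s)=\varsigma g(w)$.

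Then $M_i=\max_{\mathcal S_i}\xi$. Choose a maximizer $s_i^0$ whose location $w_i^0$ depends only on $i$ and on the almost surely unique maximizing neighbor set.

Let $\rho(s,s')=1$ if the signs differ, and let $\rho(s,s')=\min(1,|w-w'|/b)$ otherwise. Define
$$\mathcal M_i(\kappa)=\{s\in\mathcal S_i:\xi(s)\ge M_i-\kappa\},\qquad U_i(\kappa)=\kappa+\operatorname{diam}_\rho\mathcal M_i(\kappa).$$
Write $i\to_\kappa S$ if some state of $\mathcal M_i(\kappa)$ is located in $S$. Call $i$ *stable* if $\operatorname{diam}_\rho\mathcal M_i(8\eta)<1$.

**The rescaled risk.** Let $f^\circ\in\mathcal F_\ell$ be formed from the nodal interpolants $\theta^\circ,m^\circ$ of $\theta^*,m^*$. For $f\in\mathcal F_\ell$, write
$$e=\sqrt k\,(f-f^\circ)=t\,e_1(x)+e_2(v).$$
Both $e_1$ and $e_2$ are $C\delta/\ell$-Lipschitz. The risk becomes
$$kR_n(f)=\frac1n\sum_i\Big(\max_{\mathcal S_i}(\xi+\mu-e)\Big)^2,\qquad\mu(s)=\varsigma\sqrt k\Big(\frac1k\sum_{j\in N}f^*(W_j)-f^\circ(w)\Big).$$
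Here $|\mu|\le C_3\delta$ for some $C_3\ge1$. Let $\mathcal K$ be the set of such $e$ with $\|e_1\|_\infty\le\eta$ and $\|e_2\|_\infty\le\eta$.

**Proposition 3.** *With probability $1-o(1)$, $\max_iM_i\le\bar M$ and the following bounds hold. They hold simultaneously for all $\kappa\in[\delta,8\eta]$, all cells $J$, all unions $S$ of $x$-cells and $S'$ of $v$-cells, and all $e\in\mathcal K$.*

*(a) $n^{-1}\sum_iU_i(\kappa)1\{i\to_\kappa J\}\le\Lambda\kappa|J|$.*

*(b) $n^{-1}\sum_iU_i(\kappa)1\{i\to_\kappa S,\ i\to_\kappa S'\}\le\Lambda\big(\kappa|S||S'|+\delta^2|S|+\delta^2|S'|\big)$.*

*(c) $|n^{-1}\sum_iT_iM_i\phi(s_i^0)|\le\Lambda\delta\ell^{d_x}$ for each nodal basis function $\phi$ of $x$. The same holds for $v$, with $T_i$ replaced by $1$ and $d_x$ by $d_v$.*

*(d) At least $n|J|/\Lambda$ stable indices have $T_i\ge1/2$ and $w_i^0$ in the interior of $J$.*

*(e) $\int e^2\le\Lambda\big(n^{-1}\sum_ie(w_i^0)^2+\delta^2\big)$.*

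### B.1 Proof of Theorem 3

Work on the event of Proposition 3. We show that every minimizer $e$ of the risk over $\mathcal K$ has $\max_j\|e_j\|_\infty<\eta$.

This is enough. By convexity, such an $e$ also minimizes the risk over $\mathcal F_\ell$. If another minimizer lay outside $\mathcal K$, the segment joining the two would contain a minimizer with $\max_j\|e_j\|_\infty=\eta$. So every minimizer satisfies $\|\hat f-f^\circ\|_\infty\le2n^\tau\ell^\beta$, and the theorem follows from $\|f^\circ-f^*\|_\infty\le C\ell^\beta$.

*Step 1: A perturbation inequality.* Let $\psi$ be a $C\delta/\ell$-Lipschitz function of $x$ alone, or of $v$ alone, that vanishes outside a union $S$ of cells. Put
$$\Psi_J=\big(\sup_J|\psi|+\delta\big)1\{J\subset S\}$$
for the cells of that module.

Suppose that $s$ maximizes $\xi+\nu$ on $\mathcal S_i$, with value $R$, and that $|\nu|\le\kappa/2$ at both $s$ and $s_i^0$. Then $s\in\mathcal M_i(\kappa)$ and $|R-M_i|\le\kappa/2$. Consequently
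$$|R\psi(s)-M_i\psi(s_i^0)|\le\Lambda\,U_i(\kappa)\max\{\Psi_J:i\to_\kappa J\}.\tag{11}$$
To obtain this, bound $|\psi(s)-\psi(s_i^0)|$ by the two suprema if $\rho(s,s_i^0)=1$, and by the Lipschitz property otherwise. By (a), the right side of (11) has average at most $\Lambda\kappa\sum_J|J|\Psi_J$.

*Step 2: A mean square bound.* Let $s_i^*$ maximize $\xi+\mu$, with value $R_i^*$. The risk at $e$ is at most the risk at $0$, so
$$\frac1n\sum_ie(s_i^*)^2\le\frac2n\sum_iR_i^*\,e(s_i^*).$$
Apply (11) to $e_1$ and to $e_2$ with $\kappa=2C_3\delta$, and then use (c). This bounds the right side by $\Lambda\eta\delta$.

We also have $|e(s_i^*)^2-e(s_i^0)^2|\le C\eta^2U_i(\kappa)$. So (a) and (e) give $\int e^2\le\Lambda\eta\delta$. Integrating over $t$ yields $\int e_1^2+\int e_2^2\le\Lambda\eta\delta$.

Let $S_j(\lambda)$ be the union of the cells of module $j$ on which $\sup|e_j|>\lambda$. Put $\pi(\lambda)=|S_1(\lambda)|+|S_2(\lambda)|$. Since $e_j$ varies by at most $C\delta$ on a cell,
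$$\pi(\lambda)\le\Lambda\eta\delta/\lambda^2\qquad\text{for }\lambda\ge C\delta.\tag{12}$$

*Step 3: Truncation.* Fix $C_3\delta\le\lambda_0\le\lambda\le\eta$, and put $S=S_1(\lambda)$ and $S'=S_2(\lambda_0)$. Let
$$g(y)=\operatorname{sign}(y)(|y|-\lambda)_+,\qquad\psi=g(e_1),\qquad\Sigma=\sum_J|J|\Psi_J,$$
and let $\tilde\psi$ be the nodal interpolant of $\psi$. Both functions vanish outside $S$ and are $C\delta/\ell$-Lipschitz, and $|\psi-\tilde\psi|\le C\delta$.

Subtracting $\tilde\psi$ from $e_1$ replaces each nodal value of $\theta$ by the median of $\theta$ and $\theta^\circ\pm\lambda/\sqrt k$. This preserves all constraints, so $e-t\tilde\psi\in\mathcal K$.

The one-sided derivative of the risk in this direction is therefore nonnegative. By the formula for the derivative of a maximum, there are maximizers $s_i$ of $\xi+\mu-e$, with values $R_i$, such that
$$0\le\frac1n\sum_iT_iR_i\tilde\psi(s_i).$$

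Let $s_i'$ maximize $\xi+\mu-e_2$, with value $R_i'$. Both $s_i$ and $s_i'$ belong to $\mathcal M_i(8\eta)$. The last display equals $\mathrm I+\mathrm{II}+\mathrm{III}+\mathrm{IV}$, where the four terms are the averages over $i$ of
$$\begin{aligned}
\mathrm I_i&=T_i\big[R_i\psi(s_i)-R_i'\psi(s_i')\big],&\mathrm{II}_i&=T_i\big[R_i'\psi(s_i')-M_i\psi(s_i^0)\big],\\
\mathrm{III}_i&=T_i\big[R_i(\tilde\psi-\psi)(s_i)-M_i(\tilde\psi-\psi)(s_i^0)\big],\qquad&\mathrm{IV}_i&=T_iM_i\tilde\psi(s_i^0).
\end{aligned}$$

By (c), $\mathrm{IV}\le\Lambda\delta\Sigma$. By (11) with $\kappa=8\eta$, $\mathrm{III}\le\Lambda\eta\delta|S|$.

For II, first consider the indices for which $i\to_{8\eta}S'$ fails. For them $|\mu-e_2|\le2\lambda_0$ at $s_i'$ and at $s_i^0$, so (11) applies with $\kappa=4\lambda_0$. For the other indices, use (11) with $\kappa=8\eta$, the bound $\Psi_J\le2\eta$, and (b). This gives
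$$\mathrm{II}\le\Lambda\lambda_0\Sigma+\Lambda\eta\big(\eta|S||S'|+\delta^2|S|+\delta^2|S'|\big).$$

For I, fix $i$ and put $y=e_1(s_i)$ and $y'=e_1(s_i')$. The optimality of the two states gives
$$R_i'-T_iy'\le R_i\le R_i'-T_iy,$$
so $y\le y'$. Also $R_i,R_i'\ge0$. There are two cases.

- If $g(y')\le0$, then $R_ig(y)\le R_ig(y')\le(R_i'-T_iy')g(y')$.
- If $g(y')>0$, then $R_ig(y)\le(R_i'-T_iy_+)g(y_+)\le R_i'g(y')$. If moreover $R_i'\ge2\eta$, the map $z\mapsto(R_i'-T_iz)g(z)$ is nondecreasing on $[0,\eta]$. Then again $R_ig(y)\le(R_i'-T_iy')g(y')$.

Hence $\mathrm I_i\le0$ always, and $\mathrm I_i\le-T_i^2\lambda|\psi(s_i')|$ whenever $R_i'\ge2\eta$.

For a stable index, the state opposite in sign to $s_i^0$ is not in $\mathcal M_i(8\eta)$. So $M_i>4\eta$, and therefore $R_i'\ge2\eta$. Stability also places $s_i'$ within distance $b$ of $w_i^0$. Thus $|\psi(s_i')|\ge\Psi_J-C\delta$ when $w_i^0\in J\subset S$. By (d),
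$$\mathrm I\le-\frac\lambda\Lambda\sum_{J\subset S}|J|(\Psi_J-C\delta)_+\le-\frac{\lambda\Sigma}\Lambda+C\eta\delta|S|.$$

Adding the four bounds gives, with one factor $\Lambda_1=(\log n)^C$ that does not depend on the levels,
$$\frac{\lambda\Sigma}{\Lambda_1}\le\Lambda_1\lambda_0\Sigma+\Lambda_1\big(\eta^2\pi(\lambda_0)^2+\eta\delta\,\pi(\lambda_0)\big).$$

*Step 4: Iteration.* Take $\lambda=2\Lambda_1^2\lambda_0$ and use $\Sigma\ge\lambda|S_1(2\lambda)|$. Step 3 also applies to $e_2$, with the weight $T_i$ replaced by $1$ and with $s_i'$ maximizing $\xi+\mu-te_1$. Adding the two results gives
$$\pi(4\Lambda_1^2\lambda_0)\le(\eta/\lambda_0)^2\,\pi(\lambda_0)\big(\pi(\lambda_0)+n^{-\tau}\big).\tag{13}$$

Start from $\lambda_0=\eta n^{-\tau/8}$, where (12) gives $\pi\le\Lambda n^{-3\tau/4}$. Each use of (13) multiplies $\pi$ by at most $n^{-\tau/4}$ and multiplies the level by $4\Lambda_1^2$.

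After $\lceil4/\tau\rceil$ steps, the level is still below $\eta$ and $\pi<1/n$. Every cell has volume at least $1/n$, so both level sets are empty. □

### B.2 Proofs of Corollary 1 and Theorem 4(ii)

For Corollary 1, Theorem 1 gives the lower bound. For the upper bound, choose $\ell$ between $r^{1/\beta}\log n$ and twice that value. Then (4) holds for every small $\tau$.

For Theorem 4(ii), the inequality $\gamma(\alpha)>1/(2\beta+d)$ is equivalent to $\alpha>\alpha_*$. Fix $\gamma$ strictly between these two numbers. Take $\ell\asymp n^{-\gamma}$, and choose $k$ so that $b\sim\ell/(2\log n)$. Then $k=n^{1-\gamma d+o(1)}$, and we check the remaining conditions in (4).

- The bound $\gamma<3/(3d+2\beta)$ gives $k^{-3/2}\le\ell^\beta$.
- Since $d-d_*\ge2$, the same bound gives $n\ell^{2\beta+d_*}\ge1$. The other bound in $\gamma(\alpha)$ gives $n(b/h)^D\ell^{2\beta+d_*}\ge1$. So $n_{\rm e}\ell^{2\beta+d_*}\ge1$.
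- The bound $\gamma>1/(2\beta+d)$ gives $\ell^\beta\le n^{-2\tau}k^{-1/2}$ for small $\tau$.

Apply Theorem 3, and then let $\tau\downarrow0$ and $\gamma\uparrow\gamma(\alpha)$. □

### B.3 Proof of Proposition 3

Divide $[0,1]^d$ into *pixels*, which are cubes of side comparable to $b$. Each $A_i$ meets at most $CQ$ pixels. By (6), the fraction of attack sets that meet a given pixel $P$ is comparable to $Q|P|$.

Let $G_i=\{u\le M_i\le\bar M\}$. By Lemma 1, all the $G_i$ hold with probability $1-o(1)$. We may therefore insert $1_{G_i}$ into the sums in (a), (b) and (c). By monotonicity, it suffices to treat the levels $\kappa=2^j\delta\le16\eta$. We use Lemmas 2 and 3 below.

*(a)* The cell $J$ is covered by pixels of total volume at most $C|J|$. By Lemma 3, the average has mean at most $\Lambda\kappa|J|$. Apply Lemma 2 with $y=C\log n$, and use (10).

*(b)* Suppose that $i\to_\kappa P$ and $i\to_\kappa P'$, for pixels $P$ meeting $S$ and $P'$ meeting $S'$.

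If the two pixels are within $2C_0b$ of each other, then $P$ belongs to a family of total volume at most $C|S||S'|$. By Lemma 3, these cases contribute at most $\Lambda\kappa|S||S'|$ to the mean.

If they are farther apart, their states use disjoint errors. Let $\mathcal E$ be the event that $\xi\ge u-\kappa$ at some state located in $P'$. By Lemmas 1 and 3, each triple $(i,P,P')$ contributes at most $\Lambda\kappa/(nQ^2)$ to the mean.

It remains to count the triples. Let $\bar h=\max(h,b)$. Let $q(x)$ be $\bar h^{-d_x}$ times the volume of the set of points within $Cb$ of $S$ and within $C\bar h$ of $x$. Define $q'(v)$ from $S'$ in the same way. Index $i$ belongs to at most $CQ^2q(X_i)q'(V_i)$ triples. Applying (6) to boxes of side $\bar h$ and then Fubini's theorem gives
$$\frac1n\sum_iq(X_i)q'(V_i)\le C|S||S'|.$$
So the mean in (b) is at most $\Lambda\kappa|S||S'|$.

There are at most $(2n)^j$ pairs $(S,S')$ with $j$ cells in total. Apply Lemma 2 with $y=Cj\log n$. By (10), $j/B\le\delta^2(|S|+|S'|)$, which gives (b).

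*(c)* Replacing $\varepsilon$ by $-\varepsilon$ preserves $M_i$, $w_i^0$ and $G_i$, and reverses the sign of $s_i^0$. So the positive and negative parts of $T_iM_i\phi(s_i^0)1_{G_i}/\bar M$ have equal means.

By Lemma 1(ii), $\mathbb P(w_i^0\in P,\ G_i)\le\Lambda/Q$. Hence the average of either part has mean at most $\Lambda|J|$, where $J$ is a cell of the relevant module. Lemma 2 bounds the sum in (c) by $\Lambda(\sqrt{|J|/B}+1/B)\le\Lambda\delta|J|$.

*(d) and (e).* By Lemma 1(ii), there is a level $u^+$ with $\bar\Phi(u^+)=1/(\Lambda Q)$ such that $\mathbb P(M_i\ge u^+)\le1/2$ for every $i$.

Let $P^+$ be the $2C_0b$-neighborhood of a pixel $P$, and let $w\in P\cap A_i$. The variable $\xi(w)$ is independent of the values at states located outside $P^+$. Hence $\mathbb P(w_i^0\in P^+)\ge\bar\Phi(u^+)/2$. The sets $P^+$ have bounded overlap, so every function $g\ge0$ satisfies
$$\mathbb E\,\frac1n\sum_ig(w_i^0)\ge\frac1\Lambda\sum_P|P|\inf_{P^+}g.\tag{14}$$

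For (d), let $g$ be the indicator of the part of the interior of $J$ where $t\ge1/2$. Since $\ell\ge b\log n$, inequality (14) and Lemma 2 give at least $n|J|/\Lambda$ indices with $g(w_i^0)=1$. By (a), at most $\Lambda\eta n|J|$ of them are unstable. This is negligible because $\eta\le n^{-\tau}$.

For (e), take $g=e^2$. On each $P^+$, the function $e$ varies by at most $C(\delta+b\eta)\le C\delta$. So the right side of (14) is at least $\Lambda^{-1}(\frac12\int e^2-C\delta^2)$.

The set $\mathcal K$ has a sup-norm $\delta$-net with log-cardinality at most $C\ell^{-d_*}\log n\le\Lambda B\delta^2$. Lemma 2 and a union bound prove (e) on the net, and approximation extends it to $\mathcal K$. □

### Supportive results

**Lemma 2.** *Let $Z_i\in[0,2]$ be a function of $(\xi(s))_{s\in\mathcal S_i}$, and put $\bar Z=n^{-1}\sum_iZ_i$. For $y\ge1$, with probability at least $1-Ce^{-y}$,*
$$|\bar Z-\mathbb E\bar Z|\le C\Big(\sqrt{y\,\mathbb E\bar Z/B}+y/B\Big).$$

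*Proof.* Partition the cube into boxes whose sides are comparable to $\max(h,b)$ in $(x,v)$ and to $b$ in $t$. By (6), each box contains at most $CQk=Cn/B$ observations. Its contribution to $\bar Z$ lies in $[0,C/B]$, and so has variance at most $C/B$ times its mean.

Color the boxes periodically with a bounded number of colors, so that boxes of the same color use disjoint sets of errors. Then apply Bernstein's inequality to each color. □

**Lemma 3.** *Let $P$ be a pixel and let $\kappa\in[\delta,16\eta]$. Let $\mathcal E$ be an event that depends only on errors not used by the states of $\mathcal S_i$ located in $P$. Then*
$$\mathbb E\big[U_i(\kappa)\,1\{i\to_\kappa P\}\,1_{G_i\cap\mathcal E}\big]\le\Lambda\kappa\,\mathbb P(\mathcal E)/Q.$$

*Proof.* Let $\mathcal A$ be the finite set of vectors $a_s$ of the states of $\mathcal S_i$ located in $P$. It is closed under negation. Let $a^P$ maximize $\langle a,\varepsilon\rangle$ over $\mathcal A$, with value $M^P$.

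On the event $H=\{i\to_\kappa P\}\cap G_i$, a state with vector $a^P$ belongs to $\mathcal M_i(\kappa)$, and $u-\kappa\le M^P\le\bar M$. By Lemma 1(ii), (5) and independence,
$$\mathbb P(M^P\ge u-\kappa,\ \mathcal E)\le\Lambda\,\mathbb P(\mathcal E)/Q.\tag{15}$$

Put $q^*=\max\{1-\langle a_s,a^P\rangle:s\in\mathcal M_i(\kappa)\}$. Fix $a\in\mathcal A$ and $q>0$. Write $\varepsilon=ya+\varepsilon^\perp$ and condition on $\varepsilon^\perp$, which determines $\mathcal E$.

For any unit vector $a'\ne a$, the difference $\langle a-a',\varepsilon\rangle$ increases in $y$ with slope $1-\langle a,a'\rangle>0$. Up to a null set, the event $\{a^P=a,\ M^P\ge u-\kappa\}$ is therefore a half-line $\{y\ge y_0\}$ with $y_0\ge0$.

Now consider
$$\min\big\{\langle a-a_s,\varepsilon\rangle:\ s\in\mathcal S_i,\ 1-\langle a,a_s\rangle\ge q\big\}.$$
This function of $y$ increases with slope at least $q$. On $H\cap\{a^P=a,\ q^*\ge q\}$, it lies in $[-\kappa,\kappa]$. That event therefore confines $y$ to an interval of length at most $2\kappa/q$ inside $[y_0,\bar M]$.

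By (5), the interval has probability at most $(2\kappa/q)(1+\bar M)\bar\Phi(y_0)$. Integrating over $\varepsilon^\perp$, summing over $a$ and using (15), we obtain
$$\mathbb P(H,\ \mathcal E,\ q^*\ge q)\le\frac{\Lambda\kappa}{qQ}\,\mathbb P(\mathcal E).$$

Integrate this over $q\in[\kappa,2]$, and use (15) for $q<\kappa$. This gives $\mathbb E[q^*1_{H\cap\mathcal E}]\le\Lambda\kappa\,\mathbb P(\mathcal E)/Q$. Finally, Lemma 4 and $\kappa\ge1/k$ give $U_i(\kappa)\le Cq^*+\Lambda\kappa$ on $H$. □

**Lemma 4.** *Any two states satisfy $\rho(s,s')\le C\big(1-\langle a_s,a_{s'}\rangle+k^{-1}\log n\big)$.*

*Proof.* Let $\Delta=|w-w'|$. If the signs differ or $\Delta>2C_0b$, then $\langle a_s,a_{s'}\rangle\le0$ and the claim holds. Otherwise $1-\langle a_s,a_{s'}\rangle=|N\triangle N'|/(2k)$.

Let $r,r'\asymp b$ be the radii of the two neighbor balls. There is an orthant of unit vectors $z$ for which $w+yz$ stays in the cube whenever $0\le y\le1/2$. Put
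$$q(y,z)=|w+yz-w'|^2-r'^2.$$
As a function of $z$, $q(r,z)$ equals a constant minus $2r\langle z,w'-w\rangle$. Thin bands on the sphere have uniformly small measure, so $|q(r,z)|\ge cb\Delta$ on at least half of the orthant.

Since $|\partial_yq|\le Cb$ for $y\le2r$, the sign of $q(y,z)$ is constant for $|y-r|\le c'\Delta$ on each of these rays. A segment of length $c'\Delta$ on each ray, just inside or just outside the first ball, therefore lies in the symmetric difference of the balls.

So the symmetric difference has volume at least $cb^{d-1}\Delta$ inside the cube. By (6) and general position, $|N\triangle N'|\ge ck\Delta/b-C\log n$. □
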